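# On the Number of Rectifier Units Needed to Approximate Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectifier network with $N$ hidden units has at most $2^N$ linear regions, so its error on a smooth non-affine function is at least of order $4^{-N}$. We show that this limit is nearly attained on every analytic function of one or two variables: $N$ units suffice for error $2^{-cN/\log N}$. The rates known before were $2^{-cN^{1/2}}$ and $2^{-cN^{1/3}}$, respectively. Our networks fold the target function together with its input space, so the target needs no symmetry. More generally, we determine the worst-case accuracy of networks with $N$ units and $W$ parameters, $N\le W\le N^2$, on analytic functions of $d$ variables. The number of correct digits is $\min\{N,(NW)^{1/(d+1)}\}$, up to a factor $O(\log N)$. A corresponding law holds for all Gevrey classes.

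## 1 Introduction

Deep rectifier networks can divide their input space into exponentially many linear regions. Montúfar et al. (2014) explained this by *folding*: a layer sends several parts of its input to the same place, and whatever the later layers compute is copied into all of these parts. They also noted that $N$ units never produce more than $2^N$ regions. Later work sharpened the counts (Serra et al., 2018) and turned them into separations between depths (Telgarsky, 2016).

The functions obtained by folding are very repetitive. It is therefore not clear how many of their regions can be put to use when the target is prescribed and has no symmetry. Analytic targets are the natural test. For classes of finite smoothness, the worst-case error decays only polynomially in the size of the network (Yarotsky and Zhevnerchuk, 2020; Lu et al., 2021), far from what exponentially many regions would allow.

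Write $n=\log(1/\varepsilon)$, where $\varepsilon$ is the desired error. Counting regions shows that $\Omega(n)$ units are necessary, and Yarotsky (2017) showed that $O(n)$ units suffice for squaring and multiplication. A general analytic function of one variable is approximated by a polynomial of degree about $n$. Paying $n$ units for each multiplication gives size $O(n^2)$, and the gap between $n$ and $n^2$ appears already in Liang and Srikant (2017). For $d$ variables, E and Wang (2018) obtained size $O(n^{2d})$. Opschoor et al. (2022) obtained $O(n^{d+1})$, the best exponent that we know of. Recently, Lai et al. (2026) gave bounds in terms of width and depth that are nearly tight in one regime of these two quantities, and Li et al. (2026) studied the problem for an augmented architecture.

We find the optimal exponents in every dimension. The number of units is $n^{\max\{1,(d+1)/3\}}$, and the number of parameters is $n^{(d+1)/2}$. If the parameters must depend continuously on the target, their number is $n^d$. In each case the upper and lower bounds differ by a factor $O(\log n)=O(\log\log(1/\varepsilon))$, which we have not been able to remove. In particular, for one or two variables, counting linear regions gives the complexity of *each individual* non-affine analytic function up to this factor.

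The main idea is to let the network carry a description of the target and to fold that description whenever it folds the input. After $k$ folds the input lies in an interval of length about $2^{-k}$, on which about $n/k$ coefficients describe the target. The network can therefore taper, and its size is of order $\sum_{k\le n}n/k$. Several classical tools from computer arithmetic enter the construction, and we credit them where they are used. All proofs are given in the appendices.

## 2 Feedforward Networks and the Folding of Functions

In this section we fix the setting, recall the limit imposed by linear regions, and describe the folding procedure behind our upper bounds.

### 2.1 Definitions

A *rectifier network* is a composition of affine maps with the activation $y_+=\max\{0,y\}$ applied coordinatewise between them. Only consecutive layers are connected, and their widths may differ. We write $N$ for the total number of hidden units and $W$ for the number of *parameters*, meaning nonzero weights and biases. These may be arbitrary real numbers. The *error* of a network $F$ on a function $f$ is $\sup_{[0,1]^d}|F-f|$. Logarithms are to base 2.

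Fix $d\ge1$, $s\ge1$ and $R>0$. The *Gevrey class* $\mathcal G=\mathcal G(d,s,R)$ consists of the smooth functions $f:[0,1]^d\to\mathbb R$ with

$$|\partial^\alpha f|\le R^{|\alpha|}(\alpha!)^s\qquad\text{for all multi-indices }\alpha. \tag{1}$$

Every function that is analytic in a neighborhood of the cube is a multiple of a member of $\mathcal G(d,1,R)$ for some $R$. We put $D=sd$, so that $D=d$ in the analytic case. Implicit constants may depend on $d,s,R$.

Let $n\ge2$ be a power of two. Let $K\ge1$ be the least power of two with $K\ge2Rn^{s-1}$. A point $x\in[0,1)^d$ has a *cell* $q=\lfloor Kx\rfloor$ and *local coordinates* $t=2(Kx-q)-1\in[-1,1)^d$. For $|\alpha|<n$, let $a_{q,\alpha}$ be the Taylor coefficient of $f\in\mathcal G$ in these coordinates at $t=0$. Set $a_{q,\alpha}=0$ for $|\alpha|\ge n$. Since $\alpha!\le n^{|\alpha|}$ for $|\alpha|\le n$, Eq. (1) and Taylor's theorem give

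$$|a_{q,\alpha}|\le4^{-|\alpha|},\qquad\Big|f(x)-\sum_\alpha a_{q,\alpha}t^\alpha\Big|\le(n+1)^d\,4^{-n}. \tag{2}$$

### 2.2 The Limit Set by Linear Regions

The following consequence of the $2^N$ bound is well known (see Liang and Srikant, 2017; Yarotsky, 2017).

**Proposition 1.** *Let $f\in C^2([0,1]^d)$ be non-affine. There is $c_f>0$ such that every rectifier network with $N$ units has error at least $c_f4^{-N}$ on $f$. With a single hidden layer, the error is at least $c_f(N+1)^{-2}$.*

### 2.3 Conditional Networks

It is convenient to work with units that can switch a value on and off.

**Definition 2.** A *conditional unit* has a test $y$ and a value $z$, both affine functions of the preceding layer. It outputs $z$ if $y\ge0$ and $0$ otherwise. A *conditional network* consists of layers of such units, followed by an affine map.

These units can copy a number to the next layer, compute a threshold, or choose between two linear maps. They can also read the binary digits of a bounded number, from the most significant one downwards, with $O(1)$ units per digit. One compares the number with a power of two and subtracts that power if it fits.

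**Lemma 3.** *Let $f\in\mathcal G$. Suppose that a conditional network with $N$ units, $W$ parameters and $L$ layers is within $\delta$ of $f$ on $[0,1)^d$. Then for every integer $n\ge1$ there is a rectifier network with $O(N+n)$ units, $O(W+N+n)$ parameters and $O(L+n)$ layers whose error is at most $\delta+dR2^{-n}$.*

The proof uses gating as in Liang and Srikant (2017) and the median device of Lu et al. (2021).

### 2.4 Folding a Function along with its Input

Let $n\ge2$ be a power of two and let $t\in[-1,1]$. We fold the interval $n$ times, setting $u_0=t$ and

$$u_k=|u_{k-1}|-2^{-k},\qquad k=1,\dots,n.$$

Then $|u_k|\le2^{-k}$. Let $\sigma_k=1$ if $u_{k-1}\ge0$ and $\sigma_k=-1$ otherwise, so that $u_{k-1}=\sigma_k(u_k+2^{-k})$.

A fold identifies two halves of an interval on which the target usually differs. We compensate by changing the target. Start with a polynomial $P_0(u)=\sum_{j<n}a_ju^j$, and obtain $P_k$ from $P_{k-1}$ as follows.

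1. Substitute $\sigma_k(u+2^{-k})$ for $u$.
2. If $k$ is a power of two, delete all terms of degree at least $n/k$.

Without the deletions we would have $P_k(u_k)=P_0(t)$ for every $k$. With them, the degree falls until $P_n$ is a constant. This constant is linear in the initial coefficients, so we may write

$$P_n=\sum_{j<n}a_j\varphi_j(t),$$

where $\varphi_j(t)$ depends only on $\sigma_1,\dots,\sigma_n$.

**Lemma 4.** *We have $\varphi_0=1$ and $|\varphi_j(t)-t^j|\le2^{j-n}$ for all $j<n$ and $t\in[-1,1]$. Each $\varphi_j(t)$ is an integer multiple of $2^{-\beta}$, where $\beta=2n(1+\log n)$.*

Re-expanding a function at points whose number of digits doubles is the principle of the bit-burst method for solutions of differential equations (Brent, 1976; Chudnovsky and Chudnovsky, 1990). Here no differential equation is available, and the whole coefficient vector travels through the network.

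## 3 Functions of One Variable

We now show that the entire procedure of Sec. 2.4 costs about as much as $\log n$ multiplications.

### 3.1 Illustration of the Construction

Consider first a sinusoid, the target in the opening experiment of Montúfar et al. (2014). The space of functions $a\cos u+b\sin u$ is closed under our substitutions. Fold $k$ acts on $(a,b)$ by one of two fixed $2\times2$ matrices, chosen by $\sigma_k$. After $n$ folds the argument is within $2^{-n}$ of zero, so the current coefficient $a$ is the desired value up to $O(2^{-n})$. This takes $O(n)$ units and is essentially the method of Volder (1959).

The same works for a sum of exponentials

$$E(u)=\sum_{\omega^M=1}b_\omega e^{\rho\omega u},\qquad M\text{ even},\quad\rho>0.$$

Substituting $\sigma(u+h)$ for $u$ replaces

$$b_\omega\quad\text{by}\quad e^{\rho\omega h}\,b_{\sigma\omega}. \tag{3}$$

Thus a fold consists of conditional swaps and multiplications by constants, and it needs only $O(M)$ parameters.

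Every polynomial of degree less than $M$ is a limit of such sums as $\rho\to0$, and a fast Fourier transform converts between the two descriptions. This combines the convolution formula for Taylor shifts (Aho et al., 1975) with the approximate diagonalization of triangular Toeplitz matrices (Bini, 1984). We convert back only when it is time to delete terms. Between two deletions there are $n/M$ folds acting on $M$ coefficients, at a total cost of $O(n)$.

### 3.2 Formal Result

**Lemma 5.** *Let $n\ge2$ be a power of two and let $\eta>0$. There are functions $\tilde\varphi_j$ with $|\tilde\varphi_j-\varphi_j|\le\eta$ on $[-1,1]$ such that each of the maps*

$$(t,a)\mapsto\sum_{j<n}a_j\tilde\varphi_j(t),\qquad(t,z)\mapsto\big(z\,\tilde\varphi_j(t)\big)_{j<n}$$

*is computed exactly, for all $t\in[-1,1]$, $a\in\mathbb R^n$ and $z\in\mathbb R$, by a conditional network with $O(n\log n)$ units and parameters and $O(n)$ layers. The constants do not depend on $\eta$.*

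We call these two networks the *evaluator* and the *generator*. For an analytic function the number of cells is constant, and one evaluator per cell gives the following result.

**Theorem 6.** *Let $f$ be analytic in a neighborhood of $[0,1]$. There is $c>0$ such that, for all large $N$, some rectifier network with at most $N$ units and at most $N$ parameters has error at most*

$$2^{-cN/\log N}$$

*on $f$. Within a class $\mathcal G(1,1,R)$, the architecture and the weights can be taken independent of $f$, and each bias is either fixed or a linear functional of $f$.*

By Proposition 1, the exponent is optimal up to a factor $O(\log N)$ for every non-affine $f$. A shallow network needs $2^{\Omega(N/\log N)}$ units to reach the same error.

## 4 Functions of Several Variables

The expansion (2) has $O(n^D)$ coefficients. One evaluator handles $n$ of them, which already gives size $O(n^D\log n)$. Two further savings are possible.

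First, a layer with few units can have many weights. We arrange the coefficients in a matrix, produce a vector of monomials with generators, apply the matrix in one dense layer, and pass the result to evaluators. This is the splitting used by Paterson and Stockmeyer (1973) to evaluate polynomials.

Second, several coefficients can share one weight, occupying separate blocks of its digits. Storing data in digits is a known technique (Bartlett et al., 1998; Yarotsky, 2018), but reading all our coefficients back would be too expensive. Since the evaluator is linear in its coefficients, we can run it on the packed numbers and unpack only the result. The bound on denominators in Lemma 4 keeps the blocks from overlapping.

**Proposition 7.** *Let $n\ge2$ be a power of two. Every $f\in\mathcal G$ is approximated with error $O(n^d2^{-n})$ by rectifier networks of each of the following kinds.*

*(i) For any real $N,W$ with $n\le N\le W\le N^2$ and $NW\ge n^{D+1}$, a network with $O(N\log n)$ units and $O(W+N\log n)$ parameters.*

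*(ii) A network with $O(n^D\log n)$ units and parameters and $O(n)$ layers, in which only some biases depend on $f$, and these are linear functionals of $f$.*

A counting argument shows that the condition on $NW$ is necessary up to a constant factor. We arrive at our main result.

**Theorem 8.** *Put*

$$\Phi(N,W)=\min\big\{N,\ (NW)^{1/(D+1)}\big\}.$$

*There are $c,C>0$ and a function $f^*\in\mathcal G$ such that the following hold for all large $N$ and all $W$ with $N\le W\le N^2$.*

*(i) Every $f\in\mathcal G$ is approximated with error at most $2^{-c\,\Phi(N,W)/\log N}$ by a rectifier network with at most $N$ units and $W$ parameters.*

*(ii) Every rectifier network with at most $N$ units and $W$ parameters has error at least $2^{-C\,\Phi(N,W)}$ on $f^*$, even if connections may skip layers.*

The range $N\le W\le N^2$ is the relevant one. A unit without outgoing weights can be removed, and $N$ units admit only $O(N^2)$ parameters.

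**Corollary 9.** *Let $n=\log(1/\varepsilon)$. As $\varepsilon\to0$, the least amount of each resource below that suffices to approximate every $f\in\mathcal G$ with error $\varepsilon$ is $\Omega(n^e)$ and $O(n^e\log n)$, with the indicated exponent $e$.*

| Resource | Exponent $e$ |
|---|---|
| Units | $\max\{1,(D+1)/3\}$ |
| Parameters | $(D+1)/2$ |
| Parameters of a fixed architecture, chosen continuously in $f$ (uniform norm) | $D$ |

The two terms of $\Phi$ describe different obstructions. The first is the number of linear regions. The second is the amount of information that $N$ units can retrieve from $W$ parameters.

For analytic functions and dense layers, the first obstruction is the binding one when $d\le2$. In particular, every analytic function of two variables is approximated with error $2^{-cN/\log N}$ by $N$ units. Likewise, if a decision boundary in the unit square or cube is the graph of an analytic function, then $N$ units classify all inputs correctly outside a set of volume $2^{-cN/\log N}$. For $d\ge3$ the second obstruction takes over, and the worst-case number of correct digits is $N^{3/(d+1)}$ up to a logarithmic factor.

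## 5 Conclusions and Outlook

We asked how far the exponentially many linear regions of a deep network can be fitted to a prescribed function. For analytic functions of one or two variables, they can be used almost as well as the $2^N$ bound permits. Folding does not require a symmetric target, provided that the network transforms a short description of the target at each fold. In higher dimensions the same mechanism gives the optimal trade-off between units and parameters, up to a logarithmic factor.

These results concern expressivity. The constructions use large and very precise weights, and we make no claim about training. Two questions remain open. One is whether the factor $\log N$ in Theorem 6 can be removed, as it can for sinusoids. The other is whether networks of constant width achieve the same rates. Ours keep about $n/k$ numbers at the $k$-th fold, and we do not know whether this is necessary.

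## A Linear Regions and Conditional Networks

**Proof of Proposition 1.** Choose a segment of length $\ell>0$ along which the second derivative of $f$ has absolute value at least $\mu>0$. The inputs with a given activation pattern form a convex set on which the network is affine. This remains true if connections skip layers. Hence the network is affine on a subsegment of length $h\ge\ell2^{-N}$. With one hidden layer there are at most $N$ breakpoints, and we can take $h\ge\ell/(N+1)$.

Take the second difference at the endpoints and midpoint of this subsegment. It vanishes for the network and has absolute value at least $\mu h^2/4$ for $f$. The error is therefore at least $\mu h^2/16$. ∎

**Proof of Lemma 3.** Let $\Gamma=2^{-n}\mathbb Z\cap[0,1)$. On inputs from $\Gamma^d$, the tests and values of all units range over a finite set. For large enough $\Lambda$, each conditional unit therefore agrees on these inputs with

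$$\big(z_+-\Lambda(-y)_+\big)_+-\big((-z)_+-\Lambda(-y)_+\big)_+. \tag{4}$$

This expression uses five rectifiers in two layers. Replacing all units gives a rectifier network $F_0$ with $O(N)$ units and $O(W+N)$ parameters that is within $\delta$ of $f$ on $\Gamma^d$.

Next we round the input. Put $\theta=2^{-n}/(2d+1)$ and $\tau(y)=(y/\theta+1)_+-(y/\theta)_+$. Outside $(-\theta,0)$, the function $\tau$ is the indicator of $y\ge0$. For $\xi\ge0$ define

$$Q_0=0,\qquad Q_k=Q_{k-1}+2^{-k}\,\tau(\xi-Q_{k-1}-2^{-k}),\qquad Q(\xi)=Q_n.$$

This is a rectifier network of constant width and depth $O(n)$. Call $\xi$ *bad* if it belongs to $2^{-n}\mathbb Z+(-\theta,0)$. If $\xi$ is not bad, induction on $k$ shows that no argument of $\tau$ lies in $(-\theta,0)$. Then $Q(\xi)$ is the largest point of $\Gamma$ not exceeding $\xi$.

For $x\in[0,1]^d$, compute the median of the $2d+1$ numbers

$$F_0\big(Q(x_1+j\theta),\dots,Q(x_d+j\theta)\big),\qquad j=0,\dots,2d.$$

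The median is a rectifier network of constant size, built from maxima and minima. Each coordinate $x_l+j\theta$ is bad for at most one $j$. Thus for at least $d+1$ values of $j$, the argument of $F_0$ is a point of $\Gamma^d$ within $2^{-n}$ of $x$ in every coordinate. Since $|\partial_lf|\le R$, the corresponding numbers are within $\delta+dR2^{-n}$ of $f(x)$. They form a majority, so the median is also within this distance. ∎

## B Folding of Polynomials

We divide the steps $k=1,\dots,n$ into the $1+\log n$ *rounds*

$$\{1\},\ \{2\},\ \{3,4\},\ \dots,\ \{n/2+1,\dots,n\}.$$

To these we assign the numbers $M=n,\,n,\,n/2,\dots,2$, in this order. A round starts with a polynomial of degree less than $M$, has $n/M$ steps, and ends at a step $k\le2n/M$. Terms are deleted only at the end of a round.

**Proof of Lemma 4.** Constant polynomials are unchanged, so $\varphi_0=1$. For $P=\sum p_ju^j$ put $\|P\|_r=\sum|p_j|r^j$. The binomial theorem gives $\|P(\sigma(\cdot+h))\|_r\le\|P\|_{r+h}$ for $h\ge0$.

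Let $r_k=1+2^{-k}$, so that $r_k+2^{-k}=r_{k-1}$. Let $e_k$ be the polynomial deleted at step $k$, possibly zero. Then

$$P_{k-1}(u_{k-1})=P_k(u_k)+e_k(u_k),\qquad\|P_k\|_{r_k}+\|e_k\|_{r_k}\le\|P_{k-1}\|_{r_{k-1}}.$$

All terms of $e_k$ have degree at least $n/k$. Since $|u_k|\le2^{-k}$ and $r_k\ge1$, we get $|e_k(u_k)|\le2^{-n}\|e_k\|_{r_k}$. Summing over $k$ yields

$$|P_0(t)-P_n|\le2^{-n}\sum_k\|e_k\|_{r_k}\le2^{-n}\|P_0\|_2.$$

For $P_0=u^j$ this is the stated error bound.

The substitutions of one round compose to $u\mapsto\pm u+h$, where $h$ is an integer multiple of $2^{-2n/M}$. On polynomials of degree less than $M$, this acts by a matrix whose entries are integer multiples of $2^{-2n}$. Deleting terms introduces no denominators. Multiplying over the $1+\log n$ rounds proves the last claim. ∎

**Proof of Lemma 5.** Fix $\rho>0$. In a round with input $P=\sum_{j<M}p_ju^j$, first compute

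$$b_\omega=\frac1M\sum_{j<M}j!\,p_j\,(\rho\omega)^{-j}\qquad(\omega^M=1). \tag{5}$$

Let $E(u)=\sum_\omega b_\omega e^{\rho\omega u}$. By orthogonality of the roots of unity,

$$E^{(l)}(0)=j!\,p_j\,\rho^{\,l-j},\qquad\text{where } j=l\bmod M.$$

This has two consequences. The inverse of the linear map (5) returns the first $M$ Taylor coefficients of an exponential sum. Also, $E\to P$ locally uniformly on $\mathbb C$ as $\rho\to0$.

Now carry out the substitutions of the round by Eq. (3), apply the inverse of (5), and discard the coefficients that are to be deleted. Before discarding, we hold the first $M$ Taylor coefficients of $E(\pm u+h)$. They converge to those of $P(\pm u+h)$. So the linear map computed in the round converges to the one prescribed in Sec. 2.4.

Compose all rounds and take the real part of the final number. For real $a$ the result has the form $\sum_ja_j\tilde\varphi_j(t)$. There are finitely many sign sequences, so $|\tilde\varphi_j-\varphi_j|\le\eta$ everywhere once $\rho$ is small enough.

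It remains to count. The map (5) is a diagonal scaling followed by a discrete Fourier transform whose length $M$ is a power of two. By the fast Fourier transform, it and its inverse are products of $O(\log M)$ matrices with $O(M)$ nonzero entries each. Each of the $n/M$ substitutions also has $O(M)$ nonzero entries. Identifying $\mathbb C$ with $\mathbb R^2$, we obtain a factorization of the row vector

$$(\tilde\varphi_0(t),\dots,\tilde\varphi_{n-1}(t))=A_m\cdots A_1$$

into $m=O(n+\log^2n)=O(n)$ real matrices. Each factor is either fixed or chosen from two fixed matrices by one sign $\sigma_k$, and the signs occur in increasing order of $k$. The total number of rows, columns and nonzero entries is

$$\sum_{\text{rounds}}O(n+M\log M)=O(n\log n).$$

The evaluator applies $A_1,\dots,A_m$ to $a$, one layer per factor, and updates $u_k$ alongside with $O(1)$ units per layer. A factor $A(\sigma_k)$ is applied to a vector $v$ by computing $A(-1)v$ and adding $(A(1)-A(-1))v$ if $u_{k-1}\ge0$.

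The generator applies $A_m^\top,\dots,A_1^\top$ to $z$, so it needs the signs in reverse order. It first performs all the folds of $t$ and accumulates the integer $\sum_{k:\sigma_k=1}2^k$, using constant width and $O(n)$ layers. It then reads the digits of this integer from the top as they are needed. Both networks have the claimed size. ∎

## C Upper Bounds

**Proof of Proposition 7.** By Lemma 3 it suffices to construct conditional networks on $[0,1)^d$. We copy $x$ through all layers, which changes the size by at most a constant factor. Any subnetwork can then recover $t$ and the digits of $q$ with $O(1+\log K)=O(\log n)$ units.

*Splitting the indices.* Write an index $(q,\alpha)\in\{0,\dots,K-1\}^d\times\{0,\dots,n-1\}^d$ as a string of $d\log(Kn)$ binary digits. We will partition the digit positions into three groups, the second of which contains all digits of $\alpha_1$. Let $I,J,H$ be the sets of assignments of digits to the three groups. An empty group has one assignment. Indices correspond to triples $(i,j,h)\in I\times J\times H$, and we write $a_{ijh}=a_{q,\alpha}$.

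For an assignment $g$ to one group, let $\alpha(g)$ be the multi-index obtained by setting all digits outside the group to zero. Let $\chi_g(x)=1$ if the cell of $x$ agrees with $g$ at all cell digits of the group, and $\chi_g(x)=0$ otherwise. Define

$$\psi_g(x)=\chi_g(x)\prod_{l=1}^d\varphi_{\alpha_l(g)}(t_l).$$

If $(i,j,h)$ corresponds to $(q,\alpha)$, then $\alpha(i)+\alpha(j)+\alpha(h)=\alpha$, and $\psi_i\psi_j\psi_h$ vanishes outside the cell $q$. Inside that cell it is a product of $3d$ factors. By Lemma 4, each factor has absolute value at most 2 and is within $2^{|\alpha|-n}$ of the corresponding power. So the product is within $3d\,2^{3d}\,2^{|\alpha|-n}$ of $t^\alpha$. Since $\sum_\alpha|a_{q,\alpha}|2^{|\alpha|}\le2^d$, Eq. (2) gives

$$\Big|f-\sum_{i,j,h}a_{ijh}\,\psi_i\psi_j\psi_h\Big|=O(n^d2^{-n}). \tag{6}$$

The same bound holds if each $a_{ijh}$ is rounded towards zero to a multiple $\hat a_{ijh}$ of $2^{-n}$. Indeed, rounding preserves the coefficient bound in (2) and changes each Taylor polynomial by at most $n^d2^{-n}$.

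*Multipliers.* An evaluator whose coefficient vector has the single nonzero entry $a_j=z$ returns $z\tilde\varphi_j(t)$. Chain $d$ such evaluators, and set the result to zero if a cell digit disagrees with $g$. This gives a *multiplier*, which computes $z\mapsto z\psi_g(x)$ with $\tilde\varphi$ in place of $\varphi$. It has $O(n\log n)$ units and parameters and $O(n)$ layers. By copying outputs, we may give all multipliers the same depth.

*Choice of groups for (i).* Assign the digit positions in the following order.

- Give the digits of $\alpha_1$ to the second group.
- Give $\lfloor\log(W/N)\rfloor$ digits to the first group, or all that remain if there are fewer. If $d\ge2$, take the digits of $\alpha_2$ first. If $d=1$, take the cell digits in order of significance.
- Give $\lfloor\log(N/n)\rfloor$ more digits to the second group, or all that remain.
- Give the rest to the third group.

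Then $|I|\le W/N\le N$ and $n\le|J|\le N$. If the third group is nonempty, the first two received their full shares, so $|I||J|\ge W/4$. There are $(Kn)^d=O(n^D)=O(NW/n)$ indices in total. Hence in all cases

$$|I|,|J|\le N,\qquad|I||J|\le W,\qquad|H|=O(N/n). \tag{7}$$

*Packing.* Number the elements of $H$ as $0,\dots,|H|-1$ and put

$$y_h(x)=\sum_{i,j}\hat a_{ijh}\,\psi_i(x)\psi_j(x).$$

By (6), our task is to approximate $\sum_hy_h\psi_h$. For fixed $h$ and $x$, all nonzero terms of $y_h$ have the same cell index, since its digits are determined by $x$ and $h$. Therefore $|y_h|\le4^d\sum_\alpha4^{-|\alpha|}\le2^{3d}$. By Lemma 4, $2^py_h$ is an integer for $p=n+2d\beta=O(n\log n)$.

Let $B=2^{p+3d+2}$ and $C_{ji}=2^p\sum_hB^h\hat a_{ijh}$. Then

$$Z:=\sum_j\psi_j\sum_iC_{ji}\psi_i+\frac B2\sum_hB^h=\sum_h\Big(2^py_h+\frac B2\Big)B^h. \tag{8}$$

The integers $2^py_h+B/2$ lie in $[B/4,3B/4]$, so they are the digits of $Z$ in base $B$.

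*The network.* It has four consecutive parts. We describe them with $\varphi$ and account for $\tilde\varphi$ afterwards.

1. Compute $\psi_i$ for all $i\in I$, and store each in one unit. If $d=1$, these are indicators of intervals and take $O(|I|)$ units. If $d\ge2$, write $i=(i_0,i')$, where $i_0$ comprises the digits belonging to $\alpha_2$. Since $\varphi_0=1$, we have $\psi_i=\varphi_{\alpha_2(i)}(t_2)\psi_{i'}$. For each $i'$ in parallel, apply a multiplier to the constant 1 and then a generator with input $t_2$. There are $\max\{1,|I|/n\}\le N/n$ values of $i'$.

2. Compute $v_j=\sum_iC_{ji}\psi_i$ for all $j\in J$ in one layer, with $|J|$ units and at most $|I||J|$ weights.

3. Write $j=(j_0,j')$ with $j_0=\alpha_1\in\{0,\dots,n-1\}$, so that $\psi_j=\varphi_{j_0}(t_1)\psi_{j'}$. For each of the $|J|/n$ values of $j'$ in parallel, apply an evaluator with input $t_1$ to $(v_{(j_0,j')})_{j_0}$, and then the multiplier for $j'$. Add the results and a constant to obtain $Z+\frac12$.

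4. Read the binary digits of the integer part of this number from the top. Whenever a block of $\log B$ digits is complete, recover $y_h$, apply the multiplier for $h$, and add the result to an accumulator. Only $O(1)$ numbers are kept outside the current multiplier, so each $h$ costs $O(n\log n)$ units and parameters.

By (7), parts 1, 3 and 4 have $O(N\log n)$ units and parameters. Part 2 has at most $N$ units and $W$ parameters.

These bounds do not depend on $\eta$. As $\eta\to0$, the number actually computed in part 3 converges uniformly to $Z+\frac12$. For small $\eta$ its integer part is $Z$, and part 4 recovers every $y_h$ exactly. Decreasing $\eta$ further puts the output within $2^{-n}$ of $\sum_hy_h\psi_h$. This proves (i).

*Proof of (ii).* Put all digits in the second group and do not round the coefficients. Supply $v_j=a_{q,\alpha}$ as biases and use only part 3, without the added constant. This takes $(Kn)^d/n$ evaluators and multipliers in parallel, hence size $O(n^D\log n)$ and depth $O(n)$. By (6), the error is $O(n^d2^{-n})$ for small $\eta$.

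The biases $a_{q,\alpha}$ are linear in $f$ and bounded by 1, and all tests depend only on $x$. Therefore $\eta$ and the constant $\Lambda$ in (4) can be chosen once for the whole class. In the resulting rectifier network, only the biases $\pm a_{q,\alpha}$ depend on $f$. ∎

**Proof of Theorem 6.** Rescale $f$ so that it belongs to some $\mathcal G(1,1,R)$. Apply Proposition 7(ii), with $n$ the largest power of two below a sufficiently small constant multiple of $N/\log N$. ∎

**Proof of Theorem 8(i).** For a large constant $C_0$, put $N'=N/(C_0\log N)$ and $W'=\min\{W/C_0,N'^2\}$. For large $N$ we have $N'\le W'\le N'^2$. Let $n$ be the largest power of two not exceeding $\Phi(N',W')$. It tends to infinity with $N$. Proposition 7(i), applied to $N'$ and $W'$, gives a network with at most $N$ units and $W$ parameters whose error is at most $2^{-n/2}$.

It remains to check that $\Phi(N',W')\ge\Phi(N,W)/(C_0\log N)$. If $W'=W/C_0$, this follows from $N'W'\ge NW/(C_0\log N)^2$ and $D+1\ge2$. If $W'=N'^2$, put $\kappa=\min\{1,3/(D+1)\}$. Then $\Phi(N',W')=N'^{\,\kappa}$ and $\Phi(N,W)\le N^\kappa$, and the inequality follows from $\kappa\le1$. ∎

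## D Lower Bounds

We use Warren's theorem in the following form (Warren, 1968; Goldberg and Jerrum, 1995). A list of $S\ge1$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables attains at most $(8\mathrm e\Delta S)^W$ sign vectors in $\{-,0,+\}^S$. Its application to networks follows Goldberg and Jerrum (1995).

**Proof of Theorem 8(ii).** We choose $f^*$ at random. Let

$$f(x)=\sum_{k\in\mathbb N_0^d}\xi_k\prod_{l=1}^d\cos(\pi k_lx_l), \tag{9}$$

where the $\xi_k$ are independent and uniform on $[-w_k,w_k]$, with

$$w_k=\prod_{l=1}^d(k_l+2)^{-2}\exp\big(-s(\pi k_l/R)^{1/s}\big).$$

The inequality $y^a\le a!\,\mathrm e^y$, raised to the power $s$, gives

$$(\pi k_l)^a\le R^a(a!)^s\exp\big(s(\pi k_l/R)^{1/s}\big).$$

Since $\sum_{j\ge0}(j+2)^{-2}<1$, every such $f$ belongs to $\mathcal G$.

Let $n$ be a large integer and $\varepsilon=2^{-n}$. For a small constant $\gamma>0$ and $m=\lfloor\gamma n^s\rfloor$, we have $w_k\ge2^{-n/2}$ for all $k\in\{0,\dots,m-1\}^d$. By orthogonality, every coefficient of a cosine series is at most $2^d$ times its uniform norm. Hence a set of functions of diameter at most $5\varepsilon$ is contained in an event of probability at most

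$$\big(5\cdot2^d\cdot2^{-n/2}\big)^{m^d}=2^{-\Omega(n^{D+1})}. \tag{10}$$

We now cover the approximable functions by few such sets. Choose a grid $X\subset[0,1]^d$ of size $2^{O(n)}$ such that every point of the cube is within $\varepsilon/(dR)$ of a grid point in each coordinate. Let $T=\varepsilon\mathbb Z\cap[-2,2]$. The *signature* of a network $F$ is the list of signs of $F(x)-\tau$ for $x\in X$ and $\tau\in T$. Suppose that two networks with the same signature approximate $f,f'\in\mathcal G$ with error at most $\varepsilon$. The networks then differ by at most $\varepsilon$ on $X$. So $f$ and $f'$ differ by at most $3\varepsilon$ on $X$, and by at most $5\varepsilon$ everywhere.

Consider networks with at most $N$ units and $W$ parameters, with arbitrary acyclic connections. After ordering the units, there are at most $(N+d+2)^{2W}$ choices for the positions of the parameters. Fix one. For each $x\in X$ and each of the $2^N$ activation patterns, the pre-activations and the output are polynomials of degree at most $N+1$ in the parameters. List all these pre-activation polynomials, and all output polynomials minus elements of $T$. The list has at most $|X|\,2^N(N+|T|)$ entries. Its signs determine the true activation patterns, unit by unit, and hence the signature. By Warren's theorem, the total number of signatures is

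$$2^{O(W(N+n))}. \tag{11}$$

Take $\gamma'>0$ small, and sum over the polynomially many pairs of positive integers $N,W$ with $W(N+n)\le\gamma'n^{D+1}$. By (10) and (11), the probability that some network of such a size has error at most $2^{-n}$ on $f$ is at most $2^{-\Omega(n^{D+1})}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $n$. Almost surely $f$ is also non-affine. Let $f^*$ have both properties.

For large $n$, any network with error at most $2^{-n}$ on $f^*$ satisfies $W(N+n)>\gamma'n^{D+1}$. Together with Proposition 1, this gives

$$N=\Omega(n)\qquad\text{and}\qquad NW=\Omega(n^{D+1}). \tag{12}$$

Thus $n=O(\Phi(N,W))$, which is the claim. ∎

**Proof of Corollary 9.** For the upper bounds, apply Proposition 7 with $n$ replaced by the least power of two above $2\log(1/\varepsilon)$. For units, use part (i) with $N=n^{\max\{1,(D+1)/3\}}$ and $W=N^2$. For parameters, use part (i) with $N=W=n^{(D+1)/2}$. For the last row, use part (ii). Its biases are multiples of derivatives of $f$ at fixed points. By (1) and the Arzelà–Ascoli theorem, these are continuous on $\mathcal G$ in the uniform norm.

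The first two lower bounds follow from (12). For units, use $W=O(N^2)$. For parameters, first remove all units without outgoing weights, so that $N\le W$.

The last lower bound is the argument of DeVore et al. (1989). We may assume that $\varepsilon=2^{-n}$ with $n$ a large integer. Consider the functions (9) with coefficients supported on $\{0,\dots,m-1\}^d$ and $\max_k|\xi_k|=2^{-n/2}$. They form a centrally symmetric sphere of dimension $m^d-1$ in $\mathcal G$. If fewer than $m^d$ parameters are chosen continuously, the Borsuk–Ulam theorem gives a function $f$ on this sphere such that $f$ and $-f$ receive the same network. Its error on one of them is at least $\|f\|_\infty\ge2^{-d-n/2}>\varepsilon$. Hence at least $m^d=\Omega(n^D)$ parameters are necessary. ∎
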